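# Synthesis of Interruptible Sensor Deception Attacks: Exact Conditions and Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider an attacker that knows a finite-state plant and its supervisor, inserts and deletes sensor readings, must remain undetected, and may be interrupted by the plant before any insertion. Meira-Góes, Kang, Kwong and Lafortune gave reachability tests for the existence of weak attacks, which make damage possible, and of strong attacks, under which some observation of the plant makes damage certain. They assumed that attacker and supervisor observe the same events. We show that their test for strong attacks is not sufficient. We give a necessary and sufficient condition for an attacker that observes any set of events containing those it can edit. With the plant and supervisor as input, the existence of a strong attack is EXPSPACE-complete when the attacker sees all that the supervisor sees, and 2EXPSPACE-complete in general. For weak attacks, and for deterministic attackers that cannot be interrupted, the two cases are EXPTIME-complete and 2EXPTIME-complete.

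*Key words:* Discrete Event Systems; Supervisory Control; Deception Attacks; Partial Observation; Computational Complexity.

## 1 Introduction

The supervisor of a cyber-physical system learns about its plant through sensor messages. An intruder who can forge or suppress some of these messages may obtain unsafe control decisions from a correctly designed supervisor. An engineer therefore needs to know whether this can happen without an alarm. We study this question in the supervisory control theory of discrete event systems (Ramadge and Wonham 1987).

Our starting point is (Meira-Góes et al. 2020). That work builds a game structure on pairs consisting of a state estimate and a supervisor state, and prunes it to a structure called the ISDA. Its main theorem, in its Section 6.2, concerns *interruptible* attackers. It states that a weak attack exists exactly when some estimate in the ISDA meets the critical states, and a strong attack exists exactly when some estimate is contained in them. Attacker and supervisor are assumed to observe the same events, and no complexity lower bound is given.

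Bounded sensor attacks were synthesized in (Su 2018) under a normality condition. In (Zhang et al. 2020), a singly exponential structure is built for sensor and actuator attacks when all controllable events are observable. The works (Lin and Su 2021, Tai et al. 2021) reduce attacker synthesis to supervisor synthesis and allow the attacker its own observation, while (Tai et al. 2023) treats unknown supervisors. The goals in these reductions are reachability or nonblockingness of damage, and they do not cover the strong goal for interruptible attackers. For actuator attacks, (Lin et al. 2020) gives a doubly exponential algorithm and suggests that this cost is unavoidable. We know of no earlier completeness result for the problem of (Meira-Góes et al. 2020).

We improve the main theorem of that work in three respects.

1. We correct its strong part. Any insertion may come too late, so a single plant observation is compatible with several edit histories. The strong goal concerns all of them, whereas the ISDA test inspects one. An eight-state plant passes the test and has no strong attack. We obtain an exact condition by tracking the interrupted histories together.
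2. We remove the assumption of equal observations. The attacker only needs to see the events that it can edit.
3. We prove matching upper and lower complexity bounds. In particular, even with equal observations, no test running in time polynomial in the ISDA and the input decides the strong problem, unless EXPTIME = EXPSPACE.

Several of our tools are classical. Knowledge sets and the simulation of alternating machines by games go back to (Reif 1984). Tracking universal branches by a set is the usual treatment of alternating automata (Chandra et al. 1981). Nested counters come from (Stockmeyer 1974), and secretly marked positions appear in lower bounds such as that of (Gripon and Serre 2009).

Sections 2 and 3 present the model and the problem. Section 4 defines the attack structures, and Section 5 gives the synthesis theorem. Section 6 determines the complexity, Section 7 treats deterministic attackers, and Section 8 concludes. The proofs are collected in the Appendix.

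## 2 Supervisory control system model

The plant is a deterministic finite automaton $G=(X,\Sigma,\delta,x_0)$ with a partial transition function. The sets of controllable and observable events are $\Sigma_c$ and $\Sigma_o$, and $P_o$ is the natural projection onto $\Sigma_o^*$.

The supervisor is a deterministic finite automaton $R=(Q,\Sigma,\mu,q_0)$. At state $q$ it enables the set $\Gamma_R(q)$ of events defined there. This set contains all uncontrollable events, and unobservable events label only self-loops. A set $X_{crit}\subseteq X$ of *critical* states is given, none of which is reached in $R\|G$. The *normal* observations form the language $K=P_o(\mathcal L(R\|G))$.

The *monitor* $\tilde R$ is the accessible observer of $R\|G$, completed by an absorbing state *dead*. Its other states have the form $p=(q,C)$ with $\emptyset\ne C\subseteq X$, and such a state *enables* the events of $\Gamma_R(q)$. Write $\tilde Q$ for its state set and $\tilde\mu$ for its transition function, with $\tilde\mu(p,e)=p$ for $e\notin\Sigma_o$. An observation leads to dead exactly when it is outside $K$, and $|\tilde Q|\le |Q|2^{|X|}$.

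**Example 1.** Let $\Sigma_o=\{a,b\}$, $\Sigma_c=\{u_0,u_1\}$, $x_0=0$ and $X_{crit}=\{7\}$. The transitions of $G$ are

$$0\xrightarrow{a}1\xrightarrow{b}2\xrightarrow{a}3\xrightarrow{a}4,\qquad 1\xrightarrow{a}5\xrightarrow{u_1}6\xrightarrow{a}7,\qquad 5\xrightarrow{u_0}3,\qquad 3\xrightarrow{u_1}3 .$$

The supervisor enables $u_0$ only after observing $aa$, and $u_1$ only after observing $aba$. State 7 is then unreachable, and $K$ consists of the prefixes of $aaa$ and $abaa$.

## 3 The sensor deception attack problem

### 3.1 The attack model

The attacker sees the *visible* events $\Sigma_v\subseteq\Sigma$, with projection $P_v$. It can edit the *compromised* events $\Sigma_a\subseteq\Sigma_o\cap\Sigma_v$. The setting of (Meira-Góes et al. 2020) is $\Sigma_v=\Sigma_o$.

For $e\in\Sigma_a$, the symbols $e_i$ and $e_d$ denote the insertion and the deletion of $e$. They form the sets $\Sigma_a^i$ and $\Sigma_a^d$. Strings over $E=\Sigma_v\cup\Sigma_a^i\cup\Sigma_a^d$ are called *histories*. Put $\mathrm{ed}(e)=\{e,e_d\}$ for $e\in\Sigma_a$, and $\mathrm{ed}(e)=\{e\}$ for the other visible events. The morphism $P^G$ erases each $e_i$ and replaces each $e_d$ by $e$.

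**Definition 2.** An *attack function* specifies a nonempty set $f_A(\epsilon,\epsilon)\subseteq(\Sigma_a^i)^*$ and, for $h\in E^*$ and $e\in\Sigma_v$, a possibly empty set of responses $f_A(h,e)\subseteq \mathrm{ed}(e)(\Sigma_a^i)^*$. It is *interruptible* if $f_A(\epsilon,\epsilon)$ is prefix-closed and each $f_A(h,e)$ contains the nonempty prefixes of its members.

The histories produced by $f_A$ are the strings $g_0g_1\cdots g_k$ with $g_0\in f_A(\epsilon,\epsilon)$ and $g_j\in f_A(g_0\cdots g_{j-1},e_j)$ for some events $e_j$. For an interruptible function they form a nonempty prefix-closed language $H\subseteq E^*$. Every such language arises in this way: take $f_A(\epsilon,\epsilon)=H\cap(\Sigma_a^i)^*$ and $f_A(h,e)=\{g\in \mathrm{ed}(e)(\Sigma_a^i)^*:hg\in H\}$. We therefore identify an interruptible attacker with $H$.

### 3.2 The controlled behavior under attack

A *run* is a path on $X\times\tilde Q$ that starts at the pair of initial states. From $(x,p)$ with $p\neq$ dead, the possible steps are

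$$(x,p)\xrightarrow{e}(\delta(x,e),\tilde\mu(p,e)),\qquad (x,p)\xrightarrow{e_d}(\delta(x,e),p),\qquad (x,p)\xrightarrow{e_i}(x,\tilde\mu(p,e)).$$

The first two require that $\delta(x,e)$ is defined and that $p$ enables $e$. The last two require $e\in\Sigma_a$.

The *history* of a run is the projection of its label onto $E^*$. Its *plant string* is the image of its label under $P^G$. Its *report* is the string received by the supervisor, consisting of the inserted events and the undeleted observable events. The controlled language $\mathcal L_H$ consists of the plant strings of runs whose history is in $H$.

The *information state* $Z(h)$ is the set of endpoints of runs with history $h$. As in any subset construction, $Z(h\sigma)$ depends only on $Z=Z(h)$ and $\sigma\in E$, and we denote it by $Z\cdot\sigma$. A visible event $e$ is *feasible* at $Z$ if $Z\cdot e\ne\emptyset$. We call $Z$ *critical* if $\emptyset\neq Z\subseteq X_{crit}\times\tilde Q$.

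### 3.3 Problem formulation

**Problem 3.** Given $G$, $R$, $X_{crit}$ and the event sets, find an interruptible attacker $H$ that satisfies conditions 1 and 2 and a prescribed goal from condition 3.

1. *Admissibility:* if $h\in H$ and $e$ is feasible at $Z(h)$, then $h\,\mathrm{ed}(e)\cap H\neq\emptyset$.
2. *Stealthiness:* no run with history in $H$ reaches dead.
3. The goals are:
   - *Strong:* for some $s\in\mathcal L_H$, every $s'\in\mathcal L_H$ with $P_v(s')=P_v(s)$ satisfies $\delta(x_0,s')\in X_{crit}$.
   - *Informed:* $Z(h)$ is critical for some $h\in H$.
   - *Weak:* $\delta(x_0,s)\in X_{crit}$ for some $s\in\mathcal L_H$.

The strong and weak goals are conditions 3(a) and 3(b) of (Meira-Góes et al. 2020). The informed goal lies between them. A strong attack has a true sensor record that certifies damage regardless of which insertions arrived in time.

*Remark:* We have made some conventions explicit. Admissibility is the race-free property (P1) of (Meira-Góes et al. 2020), and the initial insertion is interruptible, as in their pruning algorithm. Stealthiness is required after damage too, as in their problem statement. They assume that no controllable event is enabled unnecessarily. We do not need this assumption, but all instances constructed below satisfy it.

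*Remark:* A run follows one history, as do the state estimates of that paper. Its printed recursion for the controlled language allows the history to be chosen anew after each observation. This makes no difference when, along any plant string, controllable events can occur in only one interval between observations. That is the case in Example 1 and in the instances that prove the first column of the table in Theorem 10.

**Example 4.** In Example 1, let $\Sigma_v=\Sigma_o$ and $\Sigma_a=\{b\}$. The prefixes of

$$aaa,\qquad abaa,\qquad ab_iaa,\qquad ab_ib_daa$$

form an admissible and stealthy attacker. After $ab_iaa$ the plant is certainly in state 7. Thus an informed attack exists, and the ISDA contains the estimate $\{7\}$.

Nevertheless, no strong attack exists. The only plant string that reaches 7 is $aau_1a$. Since $a$ is not compromised, every admissible $H$ contains the history $aaa$. Hence $\mathcal L_H$ contains $aau_0a$, which has the same observation and ends in state 4. The strong part of the main theorem of (Meira-Góes et al. 2020) therefore fails as stated.

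## 4 Attack structures

### 4.1 The safe region

Let $N$ be the number of nonempty information states. If $\Sigma_o\subseteq\Sigma_v$, the history determines the monitor state, so each information state has the form $B\times\{p\}$. Consequently,

$$N\le 2^{|X||\tilde Q|}\ \text{ in general},\qquad N\le |Q|4^{|X|}\ \text{ if }\Sigma_o\subseteq\Sigma_v. \tag{1}$$

**Definition 5.** The *safe region* $W$ is the largest set of nonempty information states such that, for each $Z\in W$:

- no pair in $Z$ has monitor state dead;
- for each $e$ feasible at $Z$, some $\sigma\in\mathrm{ed}(e)$ satisfies $Z\cdot\sigma\in W$.

A history is *safe* if the information states of all its prefixes belong to $W$.

The conditions are preserved by unions, so $W$ exists. It is computed by repeatedly deleting states that violate them, and it plays the role of the ISDA.

**Lemma 6.**

(a) If $H$ is admissible and stealthy, every $h\in H$ with $Z(h)\neq\emptyset$ is safe.

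(b) Every finite, nonempty, prefix-closed set $U$ of safe histories is contained in a regular, admissible and stealthy attacker $H$ with the following property. If $h\in U$ and $h\sigma\in H\setminus U$, then $\sigma\in\mathrm{ed}(e)$ for an event $e$ that is feasible at $Z(h)$ and satisfies $h\,\mathrm{ed}(e)\cap U=\emptyset$.

Applying (a) to the attacker that edits nothing shows that $Z(\epsilon)\in W$.

### 4.2 The interruption structure

Each insertion leaves behind a history in which that insertion did not take place. The attacker must steer this history as well, until it either becomes incompatible with the intended observation or ends in certain damage.

**Definition 7.** The *interruption structure* has vertices $(Z,\mathcal Y)$ with $Z\in W$ and $\mathcal Y\subseteq W$. Its initial vertex is $(Z(\epsilon),\emptyset)$. For each $\sigma\in E$ with $Z\cdot\sigma\in W$, the following edges labeled $\sigma$ leave $(Z,\mathcal Y)$.

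- If $\sigma\in\Sigma_a^i$, there is an edge to $(Z\cdot\sigma,\ \mathcal Y\cup\{Z\})$.
- If $\sigma\in\mathrm{ed}(e)$, there is an edge to
$$\big(Z\cdot\sigma,\ \{Y\cdot\sigma_Y: Y\in\mathcal Y,\ e\text{ feasible at }Y\}\big)$$
for every choice of symbols $\sigma_Y\in\mathrm{ed}(e)$ with $Y\cdot\sigma_Y\in W$, one for each such $Y$.

A vertex is *final* if $Z$ and all members of $\mathcal Y$ are critical.

**Example 8.** With monitor states omitted, the history $ab_iaa$ of Example 4 gives the path

$$(\{0\},\emptyset)\to(\{1\},\emptyset)\to(\{1\},\{\{1\}\})\to(\{5,6\},\{\{3,5\}\})\to(\{7\},\{\{4\}\}).$$

The last vertex is not final, because the interrupted history ends in state 4.

## 5 Synthesis of stealthy attacks: interruptible case

**Theorem 9.** For every instance of Problem 3:

(a) A weak attack exists if and only if $Z(h)$ meets $X_{crit}\times\tilde Q$ for some safe history $h$.

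(b) An informed attack exists if and only if $Z(h)$ is critical for some safe history $h$.

(c) A strong attack exists if and only if a final vertex of the interruption structure is reachable.

(d) If $\Sigma_o\cup\Sigma_c\subseteq\Sigma_v$, every informed attack is strong.

Whenever an attack of one of these kinds exists, one generated by a finite automaton can be constructed.

For $\Sigma_v=\Sigma_o$, the conditions in (a) and (b) correspond to the two ISDA tests. Their extension to other observations uses the standard subset construction. Parts (b) and (d) show that the second test characterizes informed attacks, and that it is valid for strong attacks when all controllable events are observable. Part (c) needs no such assumption.

To synthesize a strong attack, find a path to a final vertex, collect the histories that it tracks, and complete them by Lemma 6(b).

## 6 Complexity of synthesis

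### 6.1 Classification

Completeness refers to polynomial-time many-one reductions. The classes 2EXPTIME and 2EXPSPACE allow time and space $2^{2^{\mathrm{poly}(n)}}$, respectively.

**Theorem 10.** Deciding whether Problem 3 has a solution has the following complexity.

| Goal | $\Sigma_o\subseteq\Sigma_v$ | Arbitrary $\Sigma_v\supseteq\Sigma_a$ |
|---|---|---|
| Weak or informed | EXPTIME-complete | 2EXPTIME-complete |
| Strong | EXPSPACE-complete | 2EXPSPACE-complete |

These lower bounds hold with one compromised event, two controllable events and supervisors with a bounded number of states. In the first column they hold with $\Sigma_v=\Sigma_o$. In the second they hold when $\Sigma_v$ is $\Sigma_o$ with one event removed.

If the monitor $\tilde R$ is instead supplied explicitly as part of the input, the weak and informed problems are EXPTIME-complete and the strong problem is EXPSPACE-complete. This holds both for $\Sigma_v=\Sigma_o$ and for arbitrary $\Sigma_v\supseteq\Sigma_a$.

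### 6.2 Reductions

The lower bounds pass through two problems on words. Let $\Lambda$ be a finite alphabet, let $m\ge1$, and let $\Phi=\{0,\dots,m\}\cup\{\top\}$ be the set of *flags*. A *flagged word* $(w,\varphi)$ is a word over $\Lambda\times\Phi$. A *marking* of it distinguishes an arbitrary set of its positions.

**Definition 11.** A *test of level 1* is a nonempty list $A_1,\dots,A_k$ of complete deterministic finite automata (DFAs). It accepts a flagged word if all of them do. A *test of level 2* is a nonempty list of nondeterministic finite automata (NFAs) that read marked flagged words. It accepts a flagged word if all of them accept every marking of it. For a given test, consider two problems.

- GAME. An opponent repeatedly chooses a letter of $\Lambda$, and a player answers each letter with a flag in $\{0,\dots,m\}$. Can the player ensure that every finite play, including the empty one, is accepted? For this problem we let the automata read $\top$ as $m$.
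- COVER. Is there a word $w\in\Lambda^*$ such that, for every $j\in\{0,\dots,|w|\}$, the test accepts $(w,\top^j\varphi_j)$ for some $\varphi_j\in\{0,\dots,m\}^{|w|-j}$?

In the reductions, ordinary flags can be produced by deletions alone, while $\top$ requires an insertion. The index $j$ describes the moment of interruption, and marks are events hidden from the attacker.

**Lemma 12.** For a suitable fixed $m$, GAME is EXPTIME-hard at level 1 and 2EXPTIME-hard at level 2. For $m=1$, COVER is EXPSPACE-hard at level 1 and 2EXPSPACE-hard at level 2.

**Lemma 13.** An instance of GAME or COVER can be transformed in polynomial time into an instance of Problem 3 such that:

(a) for GAME, there is a strong attack if the answer is yes, and no weak attack if it is no;

(b) for COVER, there is a strong attack if and only if the answer is yes.

The instance has $|\Sigma_a|=1$ and $|\Sigma_c|=2$, and $|Q|$ is bounded in terms of $m$. At level 1, $\Sigma_v=\Sigma_o$. At level 2, $\Sigma_v=\Sigma_o\setminus\{\theta\}$ for one event $\theta$. At level 1 there is also a variant, with $m+4$ controllable events, whose monitor has polynomial size.

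## 7 Other attack scenarios

Two further scenarios are considered in (Meira-Góes et al. 2020). A *deterministic* attack function has one initial string and at most one response to each history and event. It is *bounded* if responses have length at most a given $N_A\ge1$, written in binary.

In these scenarios, visible events wait until the current string has been sent. Formally, call the histories $g_0\cdots g_k$ of Section 3.1 *finished*, let $H$ be their prefix closure, and require admissibility only at finished histories. Stealthiness and the weak and strong goals are unchanged.

**Theorem 14.** For deterministic attackers, bounded or unbounded, and with the input of Problem 3, both the weak and the strong problem are EXPTIME-complete if $\Sigma_o\subseteq\Sigma_v$. Both are 2EXPTIME-complete for arbitrary $\Sigma_v\supseteq\Sigma_a$.

Interruption is thus responsible for the space classes in Theorem 10.

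## 8 Conclusion

We gave exact existence conditions for stealthy interruptible attacks on a known finite-state control system, for any set of visible events that contains the compromised ones. Strong attacks require the interrupted histories to be controlled jointly. This raises the complexity from EXPTIME to EXPSPACE when the attacker sees all observable events, and from 2EXPTIME to 2EXPSPACE in general. We did not address attackers that are not told whether an insertion succeeded, or the minimum memory of a strong attacker.

## Appendix: Proofs

### Proof of Lemma 6

(a) By stealthiness and admissibility, the set $\{Z(h):h\in H\}\setminus\{\emptyset\}$ satisfies both conditions of Definition 5. It is therefore contained in $W$. If $Z(h)\ne\emptyset$, the same holds for every prefix of $h$, and these prefixes lie in $H$.

(b) For $Z\in W$ and $e$ feasible at $Z$, fix $\pi(Z,e)\in\mathrm{ed}(e)$ with $Z\cdot\pi(Z,e)\in W$. Let $H$ be the least superset of $U$ that contains $h\,\pi(Z(h),e)$ whenever $h\in H$, $e$ is feasible at $Z(h)$, and $h\,\mathrm{ed}(e)\cap U=\emptyset$.

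By construction, $H$ is prefix-closed and admissible and has the stated property. All its histories are safe, so it is stealthy. An automaton generates $H$ by storing the history while it is in $U$, and only its information state afterwards. ∎

### Proof of Theorem 9

*Parts (a) and (b).* Necessity follows from Lemma 6(a). For sufficiency, apply Lemma 6(b) to the prefixes of $h$.

*Part (c), necessity.* Let $H$ be a strong attack with witness $s$, and put $w=P_v(s)$. Let $h=\sigma_1\cdots\sigma_n\in H$ be the history of a run with plant string $s$. Write $h^j=\sigma_1\cdots\sigma_j$. By Lemma 6(a), $h$ is safe.

We construct a path through vertices $(Z(h^j),\mathcal Y_j)$ with the following invariant: each $Y\in\mathcal Y_j$ equals $Z(g)$ for some $g\in H$ with $P^G(g)=P^G(h^j)$. Start with $\mathcal Y_0=\emptyset$. An insertion edge preserves the invariant. Suppose that $\sigma_{j+1}\in\mathrm{ed}(e)$ and that $e$ is feasible at $Y=Z(g)\in\mathcal Y_j$. Admissibility gives $\sigma_Y\in\mathrm{ed}(e)$ with $g\sigma_Y\in H$, and Lemma 6(a) gives $Y\cdot\sigma_Y\in W$. These choices define an edge that preserves the invariant.

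Every run whose history $g\in H$ satisfies $P^G(g)=w$ has a plant string with visible projection $w$. It therefore ends in a critical plant state. By the invariant, the last vertex is final.

*Part (c), sufficiency.* Take a path to a final vertex, with label $h=\sigma_1\cdots\sigma_n$ and vertices $(Z(h^j),\mathcal Y_j)$. Put $w=P^G(h)$ and $V_0=\emptyset$. If $\sigma_{j+1}$ is an insertion, put $V_{j+1}=V_j\cup\{h^j\}$. If $\sigma_{j+1}\in\mathrm{ed}(e)$, use the choices $\sigma_Y$ of that edge and put

$$V_{j+1}=\{g\,\sigma_{Z(g)}: g\in V_j,\ e\text{ feasible at }Z(g)\}.$$

Let $U_j=V_j\cup\{h^j\}$ and $U=\bigcup_jU_j$. By induction, $\{Z(g):g\in V_j\}=\mathcal Y_j$, and all members of $U_j$ have image $P^G(h^j)$. Each member of $U_{j+1}$ belongs to $U_j$ or extends a member of it by one symbol. Hence $U$ is a prefix-closed set of safe histories. Let $H$ be given by Lemma 6(b).

An insertion step satisfies $U_j\subseteq U_{j+1}$. This has two consequences for $g\in U$.

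- If $P^G(g)e$ is a prefix of $w$ and $e$ is feasible at $Z(g)$, then $g$ is retained until the step that reads $e$. That step puts a member of $g\,\mathrm{ed}(e)$ into $U$.
- If $P^G(g)=w$, then $g\in U_n$.

We claim that every history in $H$ whose image is a prefix of $w$ lies in $U$. A shortest counterexample has the form $g\sigma$ with $g\in U$. Lemma 6(b) then contradicts the first consequence.

The histories in $H$ with image $w$ are therefore exactly those of $U_n$. This set is nonempty, and all its information states are critical. Thus $H$ is a strong attack.

*Part (d).* Let $h\in H$ have a critical information state, and let $s'\in\mathcal L_H$ satisfy $P_v(s')=P^G(h)$. All invisible events are uncontrollable and unobservable. Along $h$, the monitor state is therefore determined by the history. It is never dead, and it enables the successive plant events of $h$, because $Z(h)\neq\emptyset$. Applying the edits of $h$ to $s'$ thus gives a run with history $h$. Hence $\delta(x_0,s')\in X_{crit}$.

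Finally, all attackers obtained from Lemma 6(b) are generated by finite automata. ∎

### Proof of Theorem 10

The information states and $W$ can be computed in time polynomial in $N$, $|\tilde Q|$ and the input size. The conditions of Theorem 9(a) and (b) are then decided by graph search.

For Theorem 9(c), guess a path while storing only the current vertex and edge. This takes space polynomial in the same quantities. Nondeterministic space $S$ is contained in deterministic space $O(S^2)$ (Savitch 1970). All upper bounds now follow from (1) and $|\tilde Q|\le|Q|2^{|X|}$. When $\tilde R$ is part of the input, the first bound in (1) is singly exponential.

The lower bounds follow from Lemmas 12 and 13, since strong attacks are informed and informed attacks are weak. For an explicit monitor, use the variant in Lemma 13. ∎

### Proof of Lemma 12

**Step 1: testing matrices.** Given $n\geq1$, put $t=n$ at level 1 and $t=2^n$ at level 2. Consider matrices with $t$ columns, at least one row, and entries in $S\times\Phi$, where $S$ is a finite alphabet. Let $F_{row}$ and $F_{col}$ be DFAs. A matrix is *valid* if both of the following hold:

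- $F_{row}$ accepts its entries listed row by row, with a separator after each row;
- $F_{col}$ accepts each column, read downwards.

A *code* of the matrix lists its entries row by row. At level 2, each entry is also preceded by its *address*, the $n$ binary digits of its column number in $\{0,\dots,2^n-1\}$. These digits use two new letters and carry arbitrary flags.

*Claim.* In time polynomial in $n$ and the sizes of the two DFAs, one can construct a test $T$ that accepts exactly the codes of valid matrices. One can also construct a test $T'$ that accepts exactly these words and all non-codes.

At level 1, use a counter modulo $n$. One DFA simulates $F_{row}$, and one DFA for each column simulates $F_{col}$. Words whose length is not a positive multiple of $n$ are rejected for $T$ and accepted for $T'$.

At level 2, being a code is the conjunction of $n+1$ conditions, each checked by a DFA of polynomial size that ignores marks. One DFA checks the format and checks that the first and last addresses are $0$ and $2^n-1$. For each digit position, another checks that this digit changes from one address to the next exactly when all lower digits of the former are 1. On codes, a DFA $A_{row}$ can simulate $F_{row}$, since rows end at address $2^n-1$.

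Let $A_{col}$ be an NFA that accepts a marked code exactly when at least one of the following holds:

1. the marked positions are not exactly one matrix entry in each row;
2. two marked entries have different addresses;
3. $F_{col}$ accepts the sequence of marked entries.

Conditions 1 and 3 are checked deterministically. For condition 2, the automaton guesses a digit position and verifies that it takes both values among the addresses of marked entries. Thus $A_{col}$ has polynomial size.

The markings for which conditions 1 and 2 both fail are precisely the columns. Hence $A_{col}$ accepts every marking of a code if and only if $F_{col}$ accepts every column.

For $T$, list all $n+3$ automata. For $T'$, let $A_{bad}$ be the union of the complements of the first $n+1$, and list $A_{row}\cup A_{bad}$ and $A_{col}\cup A_{bad}$. This proves the claim.

Below, a configuration of a one-tape Turing machine is a string of cells in which the scanned cell also carries the state. The *window* of a cell is the triple formed by that cell and its two neighbors, with a border symbol at the ends. A DFA can check that a sequence of windows comes from a single string, by checking overlaps and borders.

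**Step 2: GAME.** Alternating polynomial space equals EXPTIME, and alternating exponential space equals 2EXPTIME (Chandra et al. 1981). Fix an alternating machine for a complete language of the relevant class. On input $x$ it uses $t$ cells, with $n$ polynomial in $|x|$.

We may assume that each configuration has a successor for each choice $c\in\{0,1\}$. We may also assume that every computation reaches an accepting or rejecting configuration, which then repeats. After choice $c$, a cell with window $\omega$ contains a symbol $\tau_c(\omega)$.

Take $S=\{0,1\}$, and let the flags $0,\dots,m$ enumerate the pairs $(\omega,c)$. The DFA $F_{row}$ checks that:

- the windows of each row come from a single string containing no rejecting state;
- the first such string is the initial configuration;
- $c$ is constant along each row, and equals the first $S$-letter of the row if the string contains a universal state.

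The DFA $F_{col}$ checks that the window below a flag $(\omega,c)$ has middle symbol $\tau_c(\omega)$. Both DFAs have size polynomial in $|x|$. We use the test $T'$.

Valid matrices describe the finite non-rejecting computations whose universal choices are made by the opponent. Suppose that the machine accepts. The player sees the first letter of a row before choosing any flag of that row, so it can write the computation given by an accepting strategy. If the opponent violates the code format, all later words are accepted anyway.

Suppose that the machine rejects. The opponent respects the format and follows a rejecting strategy. After finitely many rows the matrix is invalid, so the player loses.

**Step 3: COVER.** Fix a deterministic machine for a complete language of EXPSPACE at level 1, or of 2EXPSPACE at level 2. On input $x$ it uses $2^t$ cells, with $n$ polynomial in $|x|$. Halting configurations repeat, and a cell with window $\omega$ next contains $\tau(\omega)$.

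Let $m=1$. The letters of $S$ are triples $(\beta,\kappa,\omega)$ consisting of two bits and a window. The bits $\beta$ of a row, least significant first, form its *index*. Cut the matrix into *blocks* before each row of index 0. The DFA $F_{row}$ checks the following conditions.

- (R1) The first row has index 0 and the last has index $2^t-1$. Each $\kappa$ is the conjunction of the bits $\beta$ to its left in its row, the empty conjunction being 1. The window is constant along each row.
- (R2) The windows of the rows of each block come from a single string. This string is the initial configuration in the first block, and it contains an accepting state in the last block.
- (R3) Suppose that the first flag other than $\top$ is at the start of a row $r$ outside the last block. Then the entries with flag 1 form exactly one row $r'$. This row lies in the block following that of $r$, and the middle symbol of its window is the image under $\tau$ of the window of $r$.

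The DFA $F_{col}$ checks two conditions.

- (C1) The bit $\beta$ below an entry with letter $(\beta_0,\kappa_0,\omega)$ is $\beta_0\oplus\kappa_0$.
- (C2) If flag 1 occurs in the column, then the first entry with flag 1 has the same bit $\beta$ as the first entry with a flag other than $\top$.

Apart from a counter up to $|x|$ for the initial configuration, these checks need only bounded memory. In particular, $F_{row}$ only tests whether an index consists of all zeros or all ones. By (R1) and (C1), consecutive indices increase by one modulo $2^t$, so each block has $2^t$ rows. We use the test $T$.

Suppose that the machine accepts. Let $w$ encode its computation, with one block per configuration and one row per cell. Fix $j$. If the first matrix entry after position $j$ starts a row $r$ outside the last block, give flag 1 to the entries of row $r+2^t$ and flag 0 to all other positions after $j$. In every other case, give flag 0 to all positions after $j$. All five conditions hold, so $w$ solves COVER.

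Conversely, let $w$ solve COVER. Taking $j=|w|$ shows that it encodes a matrix satisfying (R1), (R2) and (C1). Let $r$ be a row outside the last block, and let $j$ be the number of letters of $w$ before the first entry of $r$. Under the flags $\top^j\varphi_j$, condition (R3) supplies a row $r'$ in the next block.

In each column, the first flag other than $\top$ is in row $r$ and the only flag 1 is in row $r'$. By (C2), these rows have the same index. Thus (R3) verifies the update of the cell represented by $r$. Since $r$ was arbitrary, the blocks form a computation, and it is accepting by (R2). ∎

### Proof of Lemma 13

**Construction.** The events in $\Lambda\cup\{a,b,z,\#,c_1,\dots,c_k\}$ are observable and visible, and $\Sigma_a=\{b\}$. At level 2 there is a further observable but invisible event $\theta$, and we put $\Theta=\{\epsilon,\theta\}$. At level 1, omit $\theta$, put $\Theta=\{\epsilon\}$, and let "marking" mean the unmarked word. The controllable events are $u_0$ and $u_1$. They and all auxiliary events are unobservable and invisible.

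Define

$$\mathcal R=\#\,\big(\Lambda\,\{b,\theta\}^*\,\#\big)^*\,z\,b^*\,\#.$$

A factor from a letter of $\Lambda$ to the next $\#$ is a *round*. A string $\rho\in\mathcal R$ spells a marked flagged word $\langle\rho\rangle$, with one position per round. The flag is the number of $b$'s in the round, or $\top$ if this number exceeds $m$. The position is marked if the round contains $\theta$. We call $\rho$ *signed* if it contains $b$ after $z$.

The plant has two parts, which share only the initial state. The *core* generates the prefixes of

$$b\,\#\,\big(\Lambda\,\Theta\,b^m\,\#\big)^*\,z\,b\,\#\,\{u_0a,\ u_1a,\ c_1,\dots,c_k\}.$$

There is one critical state, reached exactly by the core strings that end in $u_1a$.

The *decoy* is entered by $\#$. Its observations are the prefixes of the language

$$D=\mathcal R\,a\ \cup\ \{\rho c_l:\rho\in\mathcal R,\ A_l\text{ accepts }\langle\rho\rangle\}.$$

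For COVER, we add to $D$ all strings $\rho c_l$ with $\rho\in\mathcal R$ unsigned.

An NFA of polynomial size recognizes $D$: it guesses $l$ and stores a state of $A_l$ together with the letter, count and mark of the current round. Remove its useless states. After the initial $\#$, make it deterministic by preceding each transition with its own auxiliary uncontrollable event. Finally, add self-loops $u_0$ and $u_1$ at all states after the initial $\#$. This defines the decoy.

The supervisor disables $u_0$ and $u_1$ unless its current observation is some $\rho\in\mathcal R$. In that case it acts as follows.

- For GAME, it enables only $u_1$.
- For COVER, it enables only $u_0$ if $\rho$ is unsigned, only $u_1$ if $\rho$ is signed and all its flags are $\top$, and neither otherwise.

Its number of states is bounded in terms of $m$. Unedited core observations begin with $b$, so the critical state is unreachable without an attack. The self-loops ensure that no event is enabled unnecessarily. The normal observations that begin with $\#$ are exactly the nonempty prefixes of $D$.

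**Two facts.** For $w=\lambda_1\cdots\lambda_{|w|}$, put

$$o(w)=b\#\,\lambda_1b^m\#\cdots\lambda_{|w|}b^m\#\,zb\#.$$

A history $h$ is *complete for $w$* if it begins with $b_d\#$ and $P^G(h)=o(w)$. Counting the passed and inserted $b$'s in its rounds gives a flagged word $y(h)$. The history is *signed* if a $b$ is passed or inserted between $z$ and the next $\#$.

*Fact 1.* Let $H$ be admissible and stealthy. If $h\in H$ begins with $b_d\#$ and $P^G(h)$ is a prefix of $o(w)$, then $h$ extends in $H$, without further insertions, to a complete history for $w$. Moreover, the test accepts $y(h)$ for every complete $h\in H$, provided in the case of COVER that $h$ is signed.

Indeed, all events of $o(w)$ are uncontrollable, and so is $\theta$. Since no run under $H$ reaches dead, the history $h$ is realized for every choice of the optional events $\theta$. The next event of $o(w)$ is always feasible, so admissibility gives the extension.

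If $h$ is complete, stealthiness forces its reports to lie in $\mathcal R$. They spell all the markings of $y(h)$. Each $c_l$ is feasible and cannot be deleted, so $\rho c_l\in K$ for each such report $\rho$ and each $l$. The definition of $D$ now gives the second assertion.

*Fact 2.* Suppose that $H$ makes no edits when the plant starts with $\#$, and that otherwise it deletes the first $b$ and inserts only inside rounds. Suppose also that the test accepts $y(h)$ for all complete $h\in H$, or, in the case of COVER, for all signed complete $h\in H$. Then $H$ is stealthy.

Indeed, decoy runs are unedited. The report of a core run is a prefix of $\rho a$ or $\rho c_l$ for some $\rho\in\mathcal R$. Only a full report $\rho c_l$ could be abnormal, and the hypothesis puts it in $D$.

We also use the following observation. A run that reaches the critical state executes $u_1$ at a moment when its report is in $\mathcal R$. That report begins with $\#$, so the history at that moment is complete.

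**Part (a).** Given a winning strategy, the attacker deletes the initial $b$ of the core. In each round of the core it passes as many copies of $b$ as the strategy prescribes and deletes the others. It passes all other events. This attacker is admissible, and it is stealthy by Fact 2. The observation $o(\epsilon)a$ occurs and certifies damage, because $u_0$ is never enabled. The attack is therefore strong.

Conversely, a weak attack $H$ contains $b_d\#$. For each letter chosen by the opponent, extend the current history in $H$ through one round without insertions. Answer with the number of passed $b$'s. Every finite play obtained in this way is $y(h)$ for a complete $h\in H$. By Fact 1, this strategy wins.

**Part (b), sufficiency.** Let $w$ and $\varphi_0,\dots,\varphi_{|w|}$ solve COVER. Let $h_j$ be a complete history for $w$ that:

- treats each of the first $j$ rounds as $\lambda\,b_i\,b^m\,\#$;
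- realizes $\varphi_j$ in the remaining rounds by passing and deleting;
- ends with $zb\#$ and has no other insertions.

Then $h_j$ is signed and $y(h_j)=(w,\top^j\varphi_j)$. Let $U$ be the set of prefixes of these histories. Extend $U$ to an admissible $H$ by repeatedly applying the following rule. When a feasible event has no response in $U$, delete it if it is a $b$ of the core, and pass it otherwise. The only signed complete histories in $H$ are the $h_j$. By Fact 2, $H$ is stealthy.

Every proper prefix of an $h_j$ has a response in $U$ to the next event of $o(w)$. This is immediate unless the prefix is followed in $h_j$ by the insertion of some round $j'+1$. In that case it is also a prefix of $h_{j'}$, where it is followed by $b$ or $b_d$. Hence the histories in $H$ with image $o(w)$ are exactly the $h_j$.

After $h_j$ with $j<|w|$, neither controllable event is enabled, so $a$ cannot occur. After $h_{|w|}$, only $u_1$ is enabled. Thus the observation $o(w)a$ occurs and certifies damage.

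**Part (b), necessity.** Let $H$ be a strong attack. Its certifying observation is $o(w)a$ for some $w$. Since $u_1$ is executed, $H$ contains a signed complete history $h$ with $y(h)=(w,\top^{|w|})$. By Fact 1, the test accepts this word.

Let $j<|w|$. Round $j+1$ of $h$ has flag $\top$, so it contains an insertion. Cut $h$ just before the first insertion of that round. By Fact 1, this prefix extends without insertions to a history $h'\in H$ that is complete for $w$. Then $y(h')=(w,\top^j\varphi_j)$ with all flags of $\varphi_j$ in $\{0,\dots,m\}$.

If $h'$ were unsigned, the plant could continue with $u_0a$. This would give a noncritical string of $\mathcal L_H$ with observation $o(w)a$, a contradiction. So $h'$ is signed, and the test accepts $y(h')$. Hence $w$ solves COVER.

**The variant with a small monitor.** At level 1, move the automata from the decoy to the core as follows.

- After the initial $b\#$, the core selects an index $l$ by an auxiliary uncontrollable event and stores the initial state of $A_l$.
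- After a round with letter $\lambda$, the core must execute one of the new controllable, unobservable and invisible events $v_\phi$, $\phi\in\Phi$. This event advances $A_l$ by $(\lambda,\phi)$.
- After an observation in $\#(\Lambda b^*\#)^+$, the supervisor enables exactly the event $v_\phi$ for the flag of the last round. At all other times it disables these events.
- The events $c_l$ are replaced by one event $c$, which the core can execute only if the stored state is rejecting.
- The decoy is a deterministic automaton for the prefixes of $\mathcal Ra$ and, for COVER, of the strings $\rho c$ with $\rho$ unsigned. It has no auxiliary events, and after the initial $\#$ it has self-loops for all controllable events.

Along the histories considered in Facts 1 and 2, exactly one event $v_\phi$ is enabled after each round, so the core can proceed. An insertion between rounds would be abnormal. After a complete history $h$, the event $c$ is feasible exactly when some $A_l$ rejects $y(h)$. Its report is then abnormal, except for unsigned histories in the case of COVER. Facts 1 and 2 therefore remain valid, and so do the proofs of (a) and (b).

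Normal observations that begin with $\#$ have singleton plant estimates. Only polynomially many normal observations begin with $b$, because the unattacked core blocks after one round. Hence the monitor has polynomial size and can be computed in polynomial time. ∎

### Proof of Theorem 14

For a deterministic attacker, the histories with a given image under $P^G$ form a chain of insertions that ends in one finished history. In a stealthy attack, an insertion removes no plant state from an information state. The plant states compatible with an observation are therefore exactly those in the information state of its finished history.

Call an information state *quiet* if it is nonempty and contains no pair with monitor state dead. A *move* from $Z$ on $e$ is a string in $\mathrm{ed}(e)(\Sigma_a^i)^*$ along which all information states are quiet. In the bounded case its length must be at most $N_A$. The endpoints of all moves can be found by breadth-first search. Let $W'$ be the largest set of quiet states from which every feasible event has a move that ends in $W'$.

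Consider sequences that consist of an initial string of insertions through quiet states followed by moves, with each part ending in $W'$. A weak attack exists exactly when such a sequence reaches a state that meets $X_{crit}\times\tilde Q$. A strong attack exists exactly when such a sequence reaches a critical state.

For necessity, the nonempty information states of the finished histories of an attack satisfy the condition defining $W'$. For sufficiency, follow the sequence and answer every other event by a move into $W'$. The computation is polynomial in $N$, $|\tilde Q|$ and the input size, so (1) gives the upper bounds.

For the lower bounds, use the GAME instances of Lemma 13. The strong attacker built from a winning strategy is deterministic, and its responses have length one.

Conversely, a deterministic weak attacker must answer the initial $b\#$ by $b_d\#$. Its responses in each round determine a flag in $\Phi$ before the next letter is chosen. After any number of rounds, the plant can continue with $zb\#c_l$, for every $l$ and every marking. As in Fact 1, the test accepts every flagged word so produced. The automata read $\top$ as $m$, so replacing $\top$ by $m$ gives a winning strategy. Lemma 12 now gives the lower bounds. ∎
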